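# Agreement is Not Enough: The Exact Worst-Case Loss of Identical Hannan Consistent Providers under Energy Shortage

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we study the smart grid learning game of Le Cadre and Bedo, in which service providers forecast arbitrary sequences of demands and renewable productions. These authors bound the average loss of Hannan consistent providers in terms of their disagreements. Assuming that energy is short for all admissible forecasts, we prove a bound which contains no disagreement term. It holds for heterogeneous providers, for every sequence and at every horizon. When forecasts range over intervals, it gives the exact worst-case loss of identical providers, in closed form if they are numerous enough. It is also attained by heterogeneous providers whose demands are sufficiently volatile. These results cover regret measured on the original loss upper bound and regret measured on the true loss. In each exact case, the largest loss is reached by providers whose production forecasts coincide at every period.

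**Keywords:** Distributed Learning; Regret; Proportional Allocation; Coalition

## 1 Introduction

Service providers have to book renewable energy before knowing how much will be produced. Le Cadre and Bedo [8] model this as a repeated game in which production is shared in proportion to weighted orders. Their main result [8, Theorem 5 and Corollary 7] concerns providers who are Hannan consistent for an upper bound on their loss. It estimates their total average loss by the value of an auxiliary game, plus terms depending on the disagreements between their forecasts. These terms are determined by the play itself, and no matching lower bound is given. We refer throughout to the first version of [8], the only one we have consulted.

Our objective is to determine what Hannan consistency guarantees in this game when energy is short for all admissible forecasts. We obtain the following results.

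- The total average loss is bounded by an explicit function of the production frequencies, the demand variances and the regrets (Theorem 4).
- For interval forecast sets, this bound is attained in three families of cases (Theorem 5). This yields the exact worst-case loss for any number of identical providers (Corollary 7).
- The extremal providers never disagree about production. Aligning forecasts therefore does not improve the guarantee in these cases. We compute the guarantee obtained by minimizing the total loss jointly (Proposition 9).

The statement of [8, Theorem 5] also needs a correction (Remark 8). Our proofs do not use it.

For a fixed production, the providers play a Tullock contest. Even-Dar, Mansour and Nadav [7] prove that no-regret players of such games obtain their equilibrium utilities on average. Sandomirskiy and Wincelberg [10] establish uniqueness of the coarse correlated equilibrium for linear costs, and Ben Mazziane et al. [3] prove convergence of specific algorithms for logarithmic utilities. In these works the resource does not vary. Equilibrium tracking results for time-varying games [2], [5], [6] need the variation to be limited, whereas our sequences may change at every period. Contests with an uncertain common prize are studied in [1] at Bayesian equilibrium, which is more demanding than the absence of regret.

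The closest work in spirit is that of Zhang [12], who computes the least revenue of a common-value first-price auction over Bayes coarse correlated equilibria. He finds that identical bids and two-point priors are extremal. We meet both phenomena for another allocation rule and another objective. Three tools are borrowed: the weighted sum of utilities behind social concavity [7], the use of multipliers on regret constraints [9], and trigger strategies, as used for instance in [5].

Section 2 recalls the model, and Section 3 computes the losses relative to complete information. Section 4 contains the bounds, and Section 5 evaluates them on two networks. The longer proofs are gathered in the Appendix.

### Notations

| Symbol | Meaning |
|---|---|
| $\nu_i^s(t)$, $f_i^s(t)$ | Needs of the microgrid of provider $s_i$, and his forecast of them |
| $\nu_k^e(t)$, $f_{ik}(t)$ | Output of producer $e_k$, and its forecast by $s_i$ |
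| $\gamma_i$, $L_i$ | Penalty coefficient and equilibrium share of $s_i$ |
| $a_i$, $c_i$ | $1-L_i$ and $\gamma_iL_ia_i$ |
| $m$, $M$, $\Delta_s$ | $\min\mathcal X_e$, $\max\mathcal X_e$ and the diameter of $\mathcal X_s$ |
| $l_i$, $\hat l_i$, $l_g$ | Loss of $s_i$, its upper bound, and $\sum_i l_i$ |
| $\langle\cdot\rangle_T$ | Average over $t=1,\dots,T$ |

## 2 The model

### 2.1 The agents

There are $n\ge2$ providers and $K$ producers. Demands and their forecasts lie in a compact set $\mathcal X_s\subset\mathbb R$. Productions and their forecasts lie in a compact set $\mathcal X_e$, with $0<m<M$. Both finite sets and intervals are allowed.

Given the penalty coefficients $\gamma_i,\tilde\gamma_i>0$ of [8], let
$$\delta=\sum_j\frac1{\gamma_j\tilde\gamma_j},\qquad L_i=1-\frac{n-1}{\delta\gamma_i\tilde\gamma_i}.$$
Then $\sum_iL_i=1$. We assume that every $L_i$ is positive. The providers are *identical* if $\gamma_i=\gamma$ and $L_i=1/n$ for all $i$. In that case we drop the index $i$ where possible.

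### 2.2 Utility of a provider

Provider $s_i$ charges the price $p_i=(f_i^s+\gamma_i)/2$. His utility [8, Equation (15)] is
$$\pi_i=p_i(\nu_i^s-p_i)-c_i\sum_kf_{ik}-\gamma_i\Big(\nu_i^s-p_i-\sum_k\frac{L_if_{ik}}{\sum_jL_jf_{jk}}\,\nu_k^e\Big)_+ .$$

The following assumption is in force throughout the article.

**(S) Energy shortage.** The argument of the positive part is nonnegative for all admissible forecasts and outcomes.

This is stronger than Inequality (14) of [8], which concerns exact forecasts. It is what allows the positive part to be dropped in the proof of [8, Proposition 2]. It holds if $\min\mathcal X_s\ge(\max\mathcal X_s+\gamma_i)/2+KM$ for all $i$.

## 3 Complete information benchmark

Let $\pi_i^0$ be the utility of $s_i$ when all forecasts are exact, which is the complete information solution of [8]. His loss is $l_i=\pi_i^0-\pi_i$. We introduce the weighted mean of his rivals' forecasts and an auxiliary function:
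$$x_{ik}=\frac1{a_i}\sum_{j\ne i}L_jf_{jk}\in[m,M],\qquad h_i(y,x,z)=L_iz+a_iy-\frac{yz}{L_iy+a_ix}.$$
The function $h_i$ is convex in $y$, concave and increasing in $x$, and affine in $z$. With $G=L_iy+a_ix$, we have
$$h_i(x,x,z)=a_i(x-z),\qquad h_i(x,x,z)-h_i(y,x,z)=a_i(x-y)\Big(1-\frac zG\Big).\tag{1}$$

**Lemma 1.** *For all forecasts and outcomes,*
$$l_i=\tfrac14(f_i^s-\nu_i^s)^2+\gamma_iL_i\sum_kh_i(f_{ik},x_{ik},\nu_k^e),\tag{2}$$
$$\sum_i\frac{l_i}{\gamma_i}\ \ge\ \sum_{i,k}L_ia_i(x_{ik}-\nu_k^e).\tag{3}$$

*Proof of Lemma 1.* We have $4(p_i-\gamma_i)(\nu_i^s-p_i)=(\nu_i^s-\gamma_i)^2-(f_i^s-\nu_i^s)^2$. Under (S), this gives $\pi_i^0=\frac14(\nu_i^s-\gamma_i)^2+\gamma_iL_i^2\sum_k\nu_k^e$, and (2) follows by subtraction.

For each $k$, the delivered shares sum to one and $1-\sum_iL_i^2=\sum_iL_ia_i$. Hence
$$\sum_iL_ih_i(f_{ik},x_{ik},\nu_k^e)=\sum_iL_ia_i(f_{ik}-\nu_k^e).$$
Moreover, $\sum_iL_ia_if_{ik}=\sum_{i\ne j}L_iL_jf_{ik}=\sum_jL_ja_jx_{jk}$. Dropping the squares in (2) gives (3). □

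## 4 Distributed learning game

### 4.1 Two notions of Hannan consistency

Let $g(d)=1-d/M$ for $d\ge0$ and $g(d)=1-d/m$ for $d<0$. In our notation, the loss upper bound $l_i^{(1)}+l_i^{(2)}$ of [8, Proposition 2] is
$$\hat l_i=\underbrace{\tfrac14(f_i^s-\nu_i^s)^2+\sum_k\big(c_if_{ik}+\gamma_iL_i^2\nu_k^e\big)}_{\text{partial loss }l_i^{(1)}}-\sum_k\frac{\gamma_iL_i\nu_k^e}{\sum_jL_j\,g(f_{ik}-f_{jk})}.$$

The regret $\mathcal R_i(T)$ is the cumulative loss of $s_i$ minus that of his best constant forecast in $\mathcal X_s\times\mathcal X_e^K$, the other agents' moves being unchanged. We treat two settings, each associated with a set $Y$:

- **(A)** Regret is measured on $\hat l_i$, as in [8, Theorem 5], and $Y=\{m,M\}$.
- **(B)** Regret is measured on $l_i$, and $Y=\mathcal X_e$.

Past forecasts and outcomes are observed. A strategy is *Hannan consistent* if $\limsup_T\mathcal R_i(T)/T\le0$ almost surely, whatever the other agents do. Such strategies exist in both settings, because the losses are bounded and Lipschitz. It suffices to run randomized exponential weights [4, Chapter 4] on finer and finer grids, over epochs of doubling length.

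The *profile* $(P^T,v^T)$ of a sequence of outcomes consists of the empirical laws $P_k^T$ of $\nu_k^e(1),\dots,\nu_k^e(T)$ and of the numbers
$$v_i^T=\tfrac14\min_{y\in\mathcal X_s}\big\langle(y-\nu_i^s)^2\big\rangle_T .$$
If $\mathcal X_s$ is an interval, then $4v_i^T$ is the empirical variance of the demand, and $v_i^T\le\Delta_s^2/16$.

A sequence is *regular* if it takes finitely many values, each with a limiting frequency. It then has a limiting profile $(P,v)$. We write $\mathbb E_k$ for the expectation over $z\sim P_k$.

### 4.2 Analysis of one provider's loss

We first extract from the regret a bound on the true loss.

**Lemma 2.** *We have $l_i\le\hat l_i$. Equality holds if, for each $k$, either $f_{ik}\in\{m,M\}$ or all the forecasts of $\nu_k^e$ coincide. In both settings, for all $y_{i1},\dots,y_{iK}\in Y$,*
$$\langle l_i\rangle_T\le v_i^T+\frac{\mathcal R_i(T)}T+\gamma_iL_i\sum_k\big\langle h_i(y_{ik},x_{ik},\nu_k^e)\big\rangle_T .\tag{4}$$

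*Proof of Lemma 2.* For $x,y\in[m,M]$, we have $g(y-x)\ge1-(y-x)/y=x/y$, with equality if $y\in\{m,M,x\}$. This proves the first two claims. For (4), compare the play with the constant forecast formed by the minimizer in $v_i^T$ and by the $y_{ik}$. In setting (A), use $l_i\le\hat l_i$ on the play and $l_i=\hat l_i$ on the constant forecast. □

Conversely, we need to know which plays can be produced by Hannan consistent providers. Put $\hat h_i=h_i$ in setting (B), and in setting (A) put
$$\hat h_i(y,x,z)=L_iz+a_iy-\frac z{L_i+a_ig(y-x)}.$$
Thus $\hat h_i\ge h_i$, with equality for $y\in\{m,M,x\}$. A *rule* is a family $F=(F_k)$ of maps from the supports of the $P_k$ to $[m,M]$. Its production regret for $s_i$ is
$$\rho_i(F)=\gamma_iL_i\sum_k\max_{y\in[m,M]}\mathbb E_k\big[a_i(F_k(z)-z)-\hat h_i(y,F_k(z),z)\big].$$
By (1), the truthful rule $F_k(z)=z$ satisfies $\rho_i\le0$.

**Lemma 3.** *Let $\mathcal X_e$ and $\mathcal X_s$ be intervals. Fix a regular sequence with profile $(P,v)$, and a rule with $\rho_i(F)\le v_i$ for all $i$. There exist Hannan consistent strategies which, on this sequence, make identical production forecasts at every period and satisfy*
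$$\langle l_i\rangle_T\to v_i-\rho_i(F)_++c_i\sum_k\mathbb E_k[F_k(z)-z].$$

*Proof of Lemma 3.* See the Appendix.

### 4.3 Analysis of the sum of the providers' losses

For $\lambda\ge0$, define
$$\Psi_i(\lambda,y,z)=\max_{x\in[m,M]}\big\{(\gamma_i+\lambda)h_i(y,x,z)-\lambda a_i(x-z)\big\}.$$
This function is explicit. In terms of $G=L_iy+a_ix$, the expression in braces is
$$\gamma_i(L_iz+a_iy)+\lambda(y+z)-(\gamma_i+\lambda)\frac{yz}G-\lambda G.\tag{5}$$
It is maximized at the admissible $G$ nearest to $\sqrt{(1+\gamma_i/\lambda)yz}$, or at $x=M$ if $\lambda=0$. In particular,
$$\Psi_i(\lambda,y,z)\le\gamma_i(L_iz+a_iy)+\lambda(y+z)-2\sqrt{\lambda(\lambda+\gamma_i)yz}.\tag{6}$$
Our bound is
$$\Phi_Y(P,v)=\inf_{\lambda\ge0}\ \sum_i\Big[\Big(1+\frac\lambda{\gamma_i}\Big)v_i+L_i\sum_k\min_{y\in Y}\mathbb E_k\Psi_i(\lambda,y,z)\Big].\tag{7}$$

**Theorem 4.** *Assume (S). In both settings, for every play and every $T$,*
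$$\langle l_g\rangle_T\le\Phi_Y\Big(P^T,\ v^T+\frac{\mathcal R(T)}T\Big),\qquad \mathcal R(T)=(\mathcal R_i(T))_i .$$
*If all providers are Hannan consistent, then almost surely $\limsup\langle l_g\rangle_T\le\Phi_Y(P,v)$ along every subsequence on which $P^T\to P$ weakly and $v^T\to v$.*

*Proof of Theorem 4.* Fix $\lambda\ge0$ and points $y_{ik}\in Y$, and write
$$l_g=\sum_i\Big(1+\frac\lambda{\gamma_i}\Big)l_i-\lambda\sum_i\frac{l_i}{\gamma_i}.$$
Apply (4) to the first sum and (3) to the second. We obtain
$$\langle l_g\rangle_T\le\sum_i\Big(1+\frac\lambda{\gamma_i}\Big)\Big(v_i^T+\frac{\mathcal R_i(T)}T\Big)+\sum_{i,k}L_i\Big\langle(\gamma_i+\lambda)h_i(y_{ik},x_{ik},\nu_k^e)-\lambda a_i(x_{ik}-\nu_k^e)\Big\rangle_T .$$
The last average is at most $\int\Psi_i(\lambda,y_{ik},z)\,dP_k^T(z)$. Optimizing over $\lambda$ and the $y_{ik}$ gives the first claim. For the second, pass to the limit before optimizing, using the continuity of $\Psi_i$ in $z$. □

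The next theorem shows that, in three families of cases, nothing has been lost in this argument.

**Theorem 5.** *Assume (S), and let $\mathcal X_e$ and $\mathcal X_s$ be intervals. Fix a regular sequence with profile $(P,v)$. Suppose that one of the following holds:*

*(a) The setting is (B), the providers are identical, and $v_1=\dots=v_n$.*

*(b) The setting is (A), the providers are identical, $v_1=\dots=v_n$ and $P_1=\dots=P_K$.*

*(c) The setting and the providers are arbitrary, and $v_i\ge Kc_i(M-m)$ for all $i$.*

*Then there exist Hannan consistent strategies which, on this sequence, make identical production forecasts at every period and satisfy*
$$\lim_{T\to\infty}\langle l_g\rangle_T=\Phi_Y(P,v).$$
*In case (c), the infimum in (7) is reached at $\lambda=0$.*

*Proof of Theorem 5.* See the Appendix.

These strategies are tailored to the sequence. The theorem describes what Hannan consistency alone guarantees, and a particular algorithm may do better.

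For arbitrary providers, we can relate the loss to the size of the fluctuations. Let $r_k$ and $\sigma_k$ be the mean and the standard deviation of $\sqrt z$ under $P_k$. Put $r^2=\sum_kr_k^2$ and $\sigma^2=\sum_k\sigma_k^2$.

**Corollary 6.** *Assume (S) and setting (B), and let $\mathcal X_e$ and $\mathcal X_s$ be intervals. Then*
$$\Phi_Y(P,v)\le\sum_iv_i+\sigma^2\sum_i\gamma_iL_i^2+r\sqrt{\Big(\sigma^2+\sum_i\frac{v_i}{\gamma_i}\Big)\sum_iL_i\gamma_i^2}.$$
*Conversely, let $\eta_k=(\min_iL_i)\sqrt{(m/M)\operatorname{Var}_k(z)}$. On any regular sequence such that each $P_k$ is supported in $[m,M-\eta_k]$, some Hannan consistent strategies satisfy*
$$\langle l_g\rangle_T\to\sum_iv_i+\sum_ic_i\sum_k\eta_k .$$

*Proof of Corollary 6.* Take $y=r_k^2$ and $\lambda>0$ in (6). Then
$$\mathbb E_k\Psi_i\le(\gamma_iL_i+\lambda)\sigma_k^2+r_k^2\big(\sqrt{\lambda+\gamma_i}-\sqrt\lambda\big)^2\le(\gamma_iL_i+\lambda)\sigma_k^2+\frac{r_k^2\gamma_i^2}{4\lambda}.$$
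Substituting in (7) and minimizing over $\lambda$ gives the upper bound.

For the converse, take $F_k(z)=z+\eta_k$ and put $w=F_k(z)-y$. By (1), the integrand in $\rho_i(F)$ is
$$a_i\,\frac{\eta_kw-L_iw^2}G\le a_i\Big(\frac{\eta_k^2}{2L_im}-\frac{L_iw^2}{2M}\Big).$$
Since $\mathbb E_kw^2\ge\operatorname{Var}_k(z)$, we have $\rho_i(F)\le0$, and Lemma 3 applies. □

For constant sequences the upper bound is zero, in accordance with [7]. Note also that $\operatorname{Var}_k(z)\ge4m\sigma_k^2$. For constant demands and small production fluctuations away from $M$, the largest loss is therefore of exact order $\sigma$, for any fixed heterogeneous providers.

We now let the sequence be chosen adversarially. Denote by $\Lambda$ the least constant such that $\limsup_T\langle l_g\rangle_T\le\Lambda$ almost surely, for all Hannan consistent providers and all ways of generating the outcomes. Put $V_g=n\Delta_s^2/16$.

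**Corollary 7.** *Assume (S), let $\mathcal X_e$ and $\mathcal X_s$ be intervals, and let the providers be identical. Let $Q_p$ be the law on $\{m,M\}$ giving mass $p$ to $M$. In each setting and for every $n\ge2$,*
$$\Lambda=\max_{p\in[0,1]}\Phi_Y\Big((Q_p,\dots,Q_p),\big(\tfrac{\Delta_s^2}{16},\dots,\tfrac{\Delta_s^2}{16}\big)\Big).$$
*Suppose moreover that $n\ge\frac43(\xi+1)(\xi+2)$, where $\xi=\sqrt{M/m}$. Let $\theta_*$ be the smaller root of*
$$q(\theta)=\theta^2-\frac{2n}{\xi+1}\,\theta+n-1 .$$
*Put $\varepsilon=V_g/(\gamma Km)$ and $\omega=1+\frac{n-1}n(\xi^2-1)$, and let $\theta_\varepsilon\ge1$ solve $(\theta-1)^2=\varepsilon\theta$. Then, in both settings,*
$$\Lambda=V_g+\gamma Km\cdot\begin{cases}\dfrac{\theta_*-1}{\theta_*+1}+\dfrac\varepsilon{\theta_*^2-1}&\text{if }\theta_\varepsilon\le\theta_*,\\[3mm]1-\dfrac1{\min\{\theta_\varepsilon,\omega\}}&\text{otherwise.}\end{cases}\tag{8}$$

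*Proof of Corollary 7.* See the Appendix.

For instance, if $\Delta_s=0$ and $n\to\infty$, then $\theta_*\to(\xi+1)/2$ and
$$\Lambda\to\gamma Km\,\frac{\sqrt M-\sqrt m}{\sqrt M+3\sqrt m}.$$

**Remark 8.** Theorem 5 of [8] is stated for the sum $\tilde l_g$ of the partial losses. By (2), $\tilde l_g\le l_g+(\max_i\gamma_i)\sum_k\nu_k^e$, with equality if the $\gamma_i$ are equal. Our upper bounds therefore transfer to $\tilde l_g$, and so does Theorem 5 when the $\gamma_i$ are equal.

When the providers agree, the bound printed in [8] reduces to the minimax value $\tilde V_g$ of $\tilde l_g$. This bound can fail. Forecasting $m$ and the midpoint of $\mathcal X_s$ shows that
$$\tilde V_g\le V_g+K\sum_i(c_im+\gamma_iL_i^2M).$$
Now let all productions equal $M$, and let the demands alternate between the endpoints of $\mathcal X_s$. Lemma 3, applied to the truthful rule, gives agreeing Hannan consistent providers with
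$$\langle\tilde l_g\rangle_T\to V_g+K\sum_i(c_iM+\gamma_iL_i^2M)>\tilde V_g .$$
The reason is that the proof of [8, Lemma 4] bounds the disagreements of the constant comparison forecast by those observed during the play.

### 4.4 Collaborative learning

In the cases of Theorem 5, common production forecasts are compatible with the largest possible loss. The situation changes if the grand coalition acts as a single learner with loss $l_g$.

**Proposition 9.** *Assume (S), and let $\mathcal X_e$ and $\mathcal X_s$ be intervals. For arbitrary providers, a grand coalition which is Hannan consistent for $l_g$ satisfies, almost surely,*
$$\langle l_g\rangle_T\le\sum_iv_i^T-\sum_ic_i\sum_k\langle\nu_k^e-m\rangle_T+o(1)\le V_g+o(1).$$
*No strategy guarantees an expected average loss below $V_g$.*

*Proof of Proposition 9.* For the upper bound, compare the play with the best constant demand forecasts together with $f_{ik}=m$, and use (1) and (2).

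For the lower bound, let all productions equal $m$, and draw the demands independently and uniformly from the endpoints of $\mathcal X_s$. The squares in (2) contribute at least $V_g$ in expectation. With $\bar\gamma=\sum_iL_i\gamma_i$, producer $e_k$ contributes
$$\sum_ic_i(f_{ik}-m)-\frac m{\sum_jL_jf_{jk}}\sum_iL_i(\gamma_i-\bar\gamma)(f_{ik}-m).$$
This is nonnegative, because $L_i(\gamma_i-\bar\gamma)\le c_i$ and $m\le\sum_jL_jf_{jk}$. □

Thus $\Lambda-V_g$ is exactly the amount by which joint learning improves the worst-case guarantee.

## 5 Numerical illustrations

**Identical providers.** Take $n=16$, $\mathcal X_e=[1,4]$ and $\Delta_s=0$. Then $\theta_*=5/3$, and (8) gives $\Lambda=\gamma K/4$, whereas $V_g=0$. On the extremal sequence, production equals $4$ with frequency $4/11$ and equals $1$ otherwise. The common forecasts in these two states are $157/45$ and $77/45$.

**Heterogeneous providers.** Take the parameters of [8, Section 5.3]: $n=3$, $K=2$, $\gamma_i=0.9$, $\mathcal X_e=[1,2]$ and $(L_i)=(13,7,17)/37$. We translate the demand interval from $[5,8]$ to $[12,15]$, so that (S) holds.

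Each $h_i(1,2,z)$ decreases in $z$. Theorem 4 with $\lambda=0$ and $y=1$ therefore gives
$$\Lambda\le\frac{27}{16}+1.8\sum_i\frac{L_ia_i}{1+a_i}\approx2.379 .$$
Let all productions equal $1$, and let the demands alternate between $12$ and $15$. Then $v_i=9/16>Kc_i(M-m)$, so Theorem 5(c) applies. Since $(1+a_i)^2\ge2$, the point $y=1$ minimizes $h_i(y,2,1)$. The bound is thus an equality in both settings. The grand coalition guarantees $V_g=1.6875$.

## 6 Conclusion

Under energy shortage, the total loss of Hannan consistent providers can be bounded from the production frequencies and the demand variances alone. For interval forecast sets, our bound gives the exact worst case for identical providers, and it is attained by heterogeneous providers facing sufficiently volatile demands. In these cases, aligning forecasts leaves the guarantee unchanged, while adopting a common objective brings it to $V_g$.

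We have not determined the exact loss of heterogeneous providers whose demands vary little. Corollary 6 gives only its order, in setting (B) and for constant demands. Networks in which (S) fails also remain to be studied.

## Appendix

### Proof of Lemma 3

Extend $F_k$ by the value $M$ outside the support of $P_k$. Let $\bar\nu_i$ be the limiting mean of $\nu_i^s$, and choose $\kappa_i\in[0,1]$ with $\kappa_i^2v_i=v_i-\rho_i(F)_+$. The given sequence determines in advance a deterministic schedule of admissible forecasts:
$$f_{ik}(t)=F_k(\nu_k^e(t)),\qquad f_i^s(t)=(1-\kappa_i)\nu_i^s(t)+\kappa_i\bar\nu_i .$$
On this schedule $\hat l_i=l_i$, and $\langle l_i\rangle_T$ has the announced limit by (1) and (2).

Let $\mathcal R_i^0(T)$ be the regret on the schedule. The sequence takes finitely many values, so the average losses of the constant forecasts converge uniformly. Hence
$$\mathcal R_i^0(T)/T\to\kappa_i^2v_i-v_i+\rho_i(F)\le0 .$$

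Provider $s_i$ follows his schedule as long as his actual regret satisfies $\mathcal R_i(T)\le\mathcal R_i^0(T)$. At the first violation, he switches permanently to a Hannan consistent strategy.

If he never switches, his regret is at most $\mathcal R_i^0(T)$. If he does, the periods before the switch add only a finite amount to his regret. His strategy is therefore Hannan consistent against every behavior of the other agents. When all providers use these strategies on the given sequence, nobody switches. □

### Proof of Theorem 5

By Theorem 4, it suffices to reach a limiting loss of at least $\Phi_Y(P,v)$.

**Case (c).** Consider the rule $F\equiv M$. In setting (A),
$$\hat h_i(y,M,z)=L_iz+a_iy-\frac z{1+a_i(M-y)/m}$$
is concave in $y$. Its expectation is thus minimized at $m$ or at $M$, where $\hat h_i=h_i$. In both settings we obtain
$$\gamma_i\min_{y\in[m,M]}\mathbb E_k\hat h_i(y,M,z)=\gamma_i\min_{y\in Y}\mathbb E_kh_i(y,M,z)=\min_{y\in Y}\mathbb E_k\Psi_i(0,y,z).\tag{9}$$
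The choice $y=M$ shows that $\rho_i(M)\ge0$. Consequently, whenever
$$\rho_i(M)\le v_i\quad\text{for all }i,\tag{10}$$
Lemma 3 gives the limiting total loss
$$\sum_i\Big[v_i+L_i\sum_k\min_{y\in Y}\mathbb E_k\Psi_i(0,y,z)\Big].$$
This is the expression in (7) at $\lambda=0$, so it is at least $\Phi_Y(P,v)$. By (1), $\rho_i(M)\le Kc_i(M-m)$, so (10) holds in case (c).

In the remaining cases the providers are identical. We put
$$\bar v=\sum_iv_i,\qquad W(F)=\gamma a\sum_k\mathbb E_k[F_k(z)-z].$$

**Case (a).** The rules form a compact convex set of finite dimension. On this set,
$$J(F)=\gamma\sum_k\min_{y\in[m,M]}\mathbb E_kh(y,F_k(z),z)$$
is continuous, concave and nondecreasing. Moreover, $n\rho_i(F)=W(F)-J(F)$.

We use the minimax theorem [11]: for a continuous concave-convex function on a product of two convex sets, one of which is compact, supremum and infimum can be exchanged. We apply it first to $(F_k,y)$ for each $k$, and then to $(F,\lambda)$. This gives
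$$\begin{aligned}\Phi_Y(P,v)&=\inf_{\lambda\ge0}\max_F\Big\{\bar v+J(F)+\frac\lambda\gamma\big(\bar v+J(F)-W(F)\big)\Big\}\\&=\max\big\{\bar v+J(F):\ W(F)-J(F)\le\bar v\big\}.\end{aligned}$$
The feasible set is nonempty, since it contains the truthful rule.

Let $F$ be a maximizer. If $W(F)-J(F)<0$, move $F$ along the segment towards the rule $M$, at which $W-J\ge0$. Stop when $W-J=0$. This does not decrease $J$, so we may assume that $0\le W(F)-J(F)\le\bar v$.

Then $0\le\rho_i(F)\le v_i$ for all $i$. Lemma 3 gives the limiting total loss $\bar v-(W-J)+W=\bar v+J=\Phi_Y(P,v)$.

**Case (b).** Write $\mathbb E$ for the expectation under the common law, and let $\bar G=m+a(M-m)$. For $\theta\ge1$, define a rule $F_\theta$, the same for all producers, by
$$m+a\big(F_\theta(z)-m\big)=G_\theta(z):=\min\{\theta\sqrt{mz},\bar G\}.$$
By (1),
$$\varphi(\theta):=\mathbb E\Big[(G_\theta-m)\Big(1-\frac z{G_\theta}\Big)\Big]=\mathbb E\big[a(F_\theta-z)-h(m,F_\theta,z)\big].$$
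The function $\varphi$ is continuous. We have $\varphi(1)\le0$, with equality only if $z=m$ almost surely.

At $\theta=\bar G/m$ the rule is $F\equiv M$, and (9) gives $n\rho_i(M)=\gamma K\varphi(\bar G/m)_+$. If this is at most $\bar v$, then (10) holds and we are done. Otherwise, there is $\theta\ge1$ such that
$$\gamma K\varphi(\theta)=\bar v .$$

If $\theta=1$, then $\bar v=0$ and $z=m$ almost surely. The truthful rule gives the limiting loss $0$. Inequality (6), with $y=m$ and $\lambda\to\infty$, gives $\Phi_Y(P,v)\le0$, as required.

Suppose now that $\theta>1$. We claim that the maximum defining $\rho_i(F_\theta)$ is reached at $y=m$. For $x,y\in[m,M]$, the definition of $g$ gives
$$a(x-z)-\hat h(y,x,z)=a(x-y)\Big(1-\frac zD\Big),\qquad D=\begin{cases}m+a(x-y)&\text{if }y\le x,\\M+a(x-y)&\text{if }y>x.\end{cases}$$
Let $G=m+a(x-m)$. Then $D\le G$ in the first case and $D\ge G$ in the second. In both cases,
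$$a(x-z)-\hat h(y,x,z)\le a(x-y)\Big(1-\frac zG\Big),$$
with equality at $y=m$. Taking $x=F_\theta(z)$, we obtain
$$\mathbb E\big[a(F_\theta-z)-\hat h(y,F_\theta,z)\big]\le\varphi(\theta)-a(y-m)\,\mathbb E\Big[1-\frac z{G_\theta}\Big].\tag{11}$$

The function $G_\theta-m$ is positive and nondecreasing in $z$, while $1-z/G_\theta$ is decreasing. Their covariance is therefore nonpositive, so
$$0\le\varphi(\theta)\le\mathbb E[G_\theta-m]\ \mathbb E\Big[1-\frac z{G_\theta}\Big].$$
Hence the last expectation in (11) is nonnegative, which proves the claim.

It follows that $\rho_i(F_\theta)=\gamma K\varphi(\theta)/n=v_i$. Lemma 3 gives the limiting total loss $W(F_\theta)$.

Finally, take $\lambda=\gamma/(\theta^2-1)$. By (5), $x=F_\theta(z)$ attains the maximum defining $\Psi(\lambda,m,z)$. Therefore
$$\Phi_Y(P,v)\le\Big(1+\frac\lambda\gamma\Big)\big(\bar v+W(F_\theta)-\gamma K\varphi(\theta)\big)-\frac\lambda\gamma W(F_\theta)=W(F_\theta).\qquad\square$$

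### Proof of Corollary 7

**Reduction to two-point laws.** None of the following operations decreases $\Phi_Y$:

- raising each $v_i$ to $\Delta_s^2/16$;
- replacing each $P_k$ by the law on $\{m,M\}$ with the same mean, since $\Psi$ is a maximum of affine functions of $z$;
- replacing all the $P_k$ by their average, since a sum of minima is at most the minimum of the sum.

The profiles lie in a compact set, so Theorem 4 bounds $\Lambda$ by the supremum over $p$. This supremum is a maximum, because $\Phi_Y$ is an infimum of continuous functions of $p$. By Theorem 5(a) and (b), it is attained on a sequence where the demands alternate between the endpoints of $\mathcal X_s$ and the productions have law $Q_p$.

**Preliminaries for (8).** By homogeneity of $h$ and of (7), we may take $m=\gamma=1$ and $V_g=K\varepsilon$. Let $d=\xi-1$. We have $q(1)>0$ and
$$q\Big(1+\frac{2d}3\Big)=\frac d3\Big(\frac43(\xi+2)-\frac n{\xi+1}\Big)\le0 .$$
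Thus $\theta_*=1+ud$ with $0<u\le2/3$. Since $n\ge8$, every $w\ge1$ satisfies $(1+w)/n\le w/4\le(1-u)w$. Equivalently,
$$1+uw\le a(1+w).\tag{12}$$
With $w=\xi$, this gives $\theta_*\xi=1+d(1+u\xi)\le\omega$.

By (5),
$$\Psi(\lambda,1,z)=\max_{1\le G\le\omega}\Big\{\frac zn+a-\frac zG-\lambda(G-1)\Big(1-\frac zG\Big)\Big\}.\tag{13}$$
At $\lambda_*=1/(\theta_*^2-1)$, the point $G=\theta_*\sqrt z$ is admissible for all $z\in[1,\xi^2]$, and so
$$\Psi(\lambda_*,1,z)=\frac zn+a+\frac{1+z-2\theta_*\sqrt z}{\theta_*^2-1}.$$
At $z=1$ this equals $(\theta_*-1)/(\theta_*+1)$. It takes the same value at $z=\xi^2$, because $q(\theta_*)=0$.

**Upper bound.** Expression (13) is nonincreasing in $\lambda$ at $z=1$, nondecreasing in $\lambda$ at $z=\xi^2$, and convex in $z$. For $\lambda\le\lambda_*$, its maximum over $z$ is therefore reached at $z=1$. Since $1\in Y$ in both settings,
$$\Lambda\le V_g+K\big(\lambda\varepsilon+\Psi(\lambda,1,1)\big)\qquad\text{for }0\le\lambda\le\lambda_* .$$
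Choose $\lambda=\lambda_*$ if $\theta_\varepsilon\le\theta_*$, choose $\lambda=1/(\theta_\varepsilon^2-1)$ if $\theta_*<\theta_\varepsilon<\omega$, and choose $\lambda=0$ if $\theta_\varepsilon\ge\omega$. In each case we obtain the right side of (8).

**Lower bound.** Give all producers the same law and the same rule $F$. Put $G=1+a(F-1)$ and $\varphi=\mathbb E[(G-1)(1-z/G)]$. Suppose that
$$0\le\varphi\le\varepsilon\qquad\text{and}\qquad\mathbb E[zF/G^2]\le1.\tag{14}$$
The convex function $y\mapsto\mathbb Eh(y,F,z)$ has derivative $a(1-\mathbb E[zF/G^2])\ge0$ at $y=1$, so it is minimized there. The same is true of $\mathbb E\hat h$, since $\hat h\ge h$ with equality at $y=1$.

Hence $n\rho_i(F)=K\varphi\in[0,V_g]$ in both settings. With alternating demands, Lemma 3 gives the limiting total loss
$$V_g+K\,\mathbb Eh(1,F,z).$$
It remains to choose the law and the rule.

*If $\theta_\varepsilon>\theta_*$*, take $z\equiv1$ and $G=\min\{\theta_\varepsilon,\omega\}$. Then $\varphi=(G-1)^2/G\in[0,\varepsilon]$ and $G^2\ge1+2a(F-1)\ge F$. Thus (14) holds, and $h(1,F,1)=1-1/G$, as required.

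*If $\theta_\varepsilon\le\theta_*$*, take $z\sim Q_p$ and $G=\theta_*\sqrt z$. Then
$$\varphi=\frac{d^2}{\theta_*}\Big((1-p)u^2-p(1+u\xi)(1-u)\Big).$$
This is at least $\varepsilon$ at $p=0$ and negative at $p=1$. Choose $p$ so that $\varphi=\varepsilon$.

Since $\varphi\ge0$ and $(1+u\xi)(1-u)\ge1-u^2$, we have $p\le u^2$. Using (12) with $w=\theta_*$, we obtain
$$a\,\mathbb E[F-1]=d(u+\theta_*p)\le ud(1+u\theta_*)\le a(\theta_*^2-1).$$
Hence $\mathbb E[zF/G^2]=\mathbb E[F]/\theta_*^2\le1$, and (14) holds. As $G$ attains the maximum in (13) at $\lambda_*$,
$$\mathbb Eh(1,F,z)=\mathbb E\Psi(\lambda_*,1,z)+\lambda_*\varphi=\frac{\theta_*-1}{\theta_*+1}+\frac\varepsilon{\theta_*^2-1}.\qquad\square$$
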